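# Poisson Sampling and Cost-Sharing: Multistage Transfer Theorems without Cross-Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Pál, Ravi, and Sinha showed that an $\alpha$-approximation algorithm with competitive $\beta$-strict cost shares for a subadditive problem yields an $(\alpha+\beta)$-approximation for its two-stage stochastic version. Their $k$-stage theorem needs cross-monotone, superstrict shares that recover a $1/\alpha$ fraction of the algorithm's cost, and inflation factors known in advance. We prove that the two-stage hypotheses suffice for every $k$, provided they hold on the residual instances that the algorithm itself creates. The ratio is $\alpha(1+\beta+\dots+\beta^{k-2})+\beta^{k-1}$. The inflation factors may be random and correlated with the demand, and the expected number of samples is at most $k^2$ times the product of known upper bounds on them. The same method removes cross-monotonicity from the earlier $k$-stage theorem at no loss. Under these hypotheses both ratios are best possible: for every $k\ge2$, rational $\alpha,\beta\ge1$, and $\varepsilon>0$, we construct problems on which improving them by $\varepsilon$ is NP-hard.

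**Key words.** stochastic optimization, approximation algorithms, cost-sharing functions, hardness of approximation

**AMS subject classifications.** 68W25, 90C15, 68Q17

## 1. Introduction

In a multistage covering problem, a planner learns about future demand while the price of meeting it changes. Early purchases tend to be cheap but may be wasted. A *transfer theorem* handles this trade-off for many problems at once, by turning an algorithm for known demand into one for uncertain demand.

The boosted sampling framework of Gupta, Pál, Ravi, and Sinha [7] obtains such theorems from cost shares. For two stages it needs only an $\alpha$-approximation algorithm with competitive $\beta$-strict shares. For $k$ stages it gives the ratio $\alpha\sum_{i=0}^{k-1}\beta^i$ under further conditions. The most restrictive of these is cross-monotonicity, which already excludes vertex cover [9]. That paper leaves three questions open.

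1. Can cross-monotonicity be dropped? A conference version [6] claimed so, but the claim was withdrawn [7, section 5.3 and Acknowledgments].
2. Does the framework allow inflation correlated with the demand when there are more than two stages [7, section 4.3]?
3. Can the loss of a factor $k$ be avoided [7, section 7]?

We answer the first two affirmatively, by drawing a Poisson number of samples at each step of the recursion. The actual run of the algorithm, weighted by inflation, then has the same expectation as a sum over the vertices of a single sample tree. The analysis reduces to a deterministic inequality on that tree, in which no client is ever added to a sample.

We also show that the resulting ratios cannot be lowered under the same hypotheses, unless NP = RP. For $\alpha=\beta=1$ the threshold is exactly $k$, so the third question has a negative answer for the general framework. This lower bound has two limits. It uses a problem built for the purpose, and so says nothing about a particular problem such as Steiner tree. Also, that problem has the cost-sharing properties on the residual instances created by its algorithm, which is all that our proofs and those of [7] use. We do not claim them for arbitrary changes of the costs.

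**Table 1.1.** *Transfer theorems for subadditive problems. All shares are competitive. The two ratios in Theorem 4.1 are optimal under their hypotheses (Theorem 6.1).*

| Result | Hypotheses | Inflation | Ratio |
|---|---|---|---|
| [7, Thms. 4.1, 4.6], $k=2$ | $\alpha$-approx., $\beta$-strict | correlated | $\alpha+\beta$ |
| [7, Thm. 4.3] | $\alpha$-approx. w.r.t. shares, $\beta$-superstrict, cross-monotone | fixed | $\alpha\sum_{i=0}^{k-1}\beta^i$ |
| Theorem 4.1(I) | $\alpha$-approx., $\beta$-strict | correlated | $\alpha\sum_{i=0}^{k-2}\beta^i+\beta^{k-1}$ |
| Theorem 4.1(II) | $\alpha$-approx. w.r.t. shares, $\beta$-superstrict | correlated | $\alpha\sum_{i=0}^{k-1}\beta^i$ |
| Theorem 4.5 | $(\alpha,\beta)$-prefix-strict | correlated | $\alpha+(k-1)\beta$ |

Sections 2 and 3 give the model and the definitions. Section 4 proves the transfer theorems, and section 5 applies one of them to vertex cover. Section 6 proves the lower bound.

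### 1.1. Literature review

Strict cost shares originate in work of Gupta, Kumar, Pál, and Roughgarden on network design [5]. The closest work to ours is [7]. We take from it the recursive sampling scheme, the idea of treating the real scenario as one more sample, and rejection sampling for random inflation. Its Theorem 4.3 is the strongest general multistage transfer theorem from cost shares that we know of.

Hayrapetyan, Swamy, and Tardos [8] gave an $O(k)$-approximation for multistage Steiner tree. Gupta and Kumar [4] constructed strict shares for Steiner forest and used their cross-monotonicity to obtain an $O(1)^k$-approximation through [7]. A separate line of work rounds linear programs. Swamy and Shmoys [12] treat covering problems for fixed $k$, and Byrka and Srinivasan [2] remove $k$ from the ratio for covering integer programs, including vertex cover. These results depend on a suitable relaxation and do not cover general subadditive problems.

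The tightness remarks in [7] concern its own algorithms, and the bounds in [9] concern the existence of shares. Our lower bound applies to every polynomial-time algorithm for the stochastic problem.

Our probabilistic tools are classical. Lemma 4.2 iterates the Mecke equation for Poisson processes [10], in the manner of the spine decomposition of branching processes [11].

## 2. Model description

A problem $\Pi$ is a family of instances. An instance has a finite set $U$ of clients, a finite set $X$ of elements with costs $c\ge0$, and a nonempty family $\mathsf{Sols}(S)\subseteq2^X$ for each $S\subseteq U$. We say that $F$ *serves* $S$ if $F\in\mathsf{Sols}(S)$. The empty set of clients needs no elements.

**Definition 2.1.** *The problem is* subadditive *if the following hold.*

- *If $F$ serves $S$, then every superset of $F$ serves every subset of $S$.*
- *If $F$ serves $S$ and $F'$ serves $S'$, then $F\cup F'$ serves $S\cup S'$.*

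This is the definition in [7], with the passage to subsets of $S$ made explicit. The *residual instance* of a set $B\subseteq X$ treats $B$ as already owned. Its optimum is
$$\mathsf{OPT}_B(S)=\min\{c(F):B\cup F\in\mathsf{Sols}(S)\}.$$
We omit the subscript when $B=\emptyset$.

### 2.1. The $k$-stage problem

Let $k\ge2$. A *node* of stage $i$ records all signals received up to that stage. We take the set of nodes to be countable. The process starts at a fixed node $v_1$ and moves from $v_i$ to a random successor $v_{i+1}$. Each node $v$ of stage $k$ specifies a client set $S(v)$.

Each node $v$ of stage $i\ge2$ also reveals an inflation factor $\sigma(v)\in[0,M_i]$, where the bound $M_i\ge1$ is known. Buying $F$ in stage $i$ costs $w(v_i)c(F)$, where
$$w(v_i)=\sigma(v_2)\cdots\sigma(v_i).$$
Thus inflation may be correlated with the demand and with the inflation in other stages.

A *policy* assigns a purchase $F(v)$ to each node so that $F(v_1)\cup\dots\cup F(v_k)$ always serves $S(v_k)$. Let $Z^*$ be the infimum of $\mathbf E\sum_i w(v_i)c(F(v_i))$ over all policies.

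### 2.2. Sampling model

An oracle takes any node of a stage below $k$, real or simulated, and returns an independent random successor. The multistage algorithm of [7] uses the same access. We write $M=M_2\cdots M_k$.

## 3. Cost-sharing functions

A *cost-sharing algorithm* $\mathcal A$ takes an owned set $B$ and a client set $S$. In deterministic polynomial time it returns $\mathcal A_B(S)$ such that $B\cup\mathcal A_B(S)$ serves $S$. It comes with shares $\xi_B(S,j)\ge0$ for $j\in S$, and we put $\xi_B(S,T)=\sum_{j\in T}\xi_B(S,j)$ for $T\subseteq S$.

**Definition 3.1** (reachable). *The set $\emptyset$ is reachable. If $B$ is reachable, so is $B\cup\mathcal A_B(S)$ for every $S$.*

The algorithm need only be defined on reachable sets. The next definition collects the properties used in [7].

**Definition 3.2.** *Each condition is required for all reachable $B$ and all disjoint $S,T\subseteq U$.*

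- Competitive: $\xi_B(S,S)\le\mathsf{OPT}_B(S)$.
- $\alpha$-approximation: $c(\mathcal A_B(S))\le\alpha\,\mathsf{OPT}_B(S)$.
- $\alpha$-approximation w.r.t. $\xi$: $c(\mathcal A_B(S))\le\alpha\,\xi_B(S,S)$.
- Cross-monotone: $\xi_B(S\cup T,j)\le\xi_B(S,j)$ for $j\in S$.
- $\beta$-strict: a polynomial-time algorithm finds $F=\mathsf{Aug}_B(S,T)$ such that $B\cup\mathcal A_B(S)\cup F$ serves $S\cup T$ and $c(F)\le\beta\,\xi_B(S\cup T,T)$.
- $\beta$-superstrict: $\xi_{B\cup\mathcal A_B(S)}(T,T)\le\beta\,\xi_B(S\cup T,T)$.

We also use a variant in which every augmentation is charged to shares of the original instance. An *incremental algorithm* receives disjoint client sets $S_1,S_2,\dots$ one at a time. On receiving $S_i$ it buys, in polynomial time, a set $F_i$ such that $F_1\cup\dots\cup F_i$ serves $S_1\cup\dots\cup S_i$. It may be randomized.

**Definition 3.3** (prefix-strict). *An incremental algorithm is $(\alpha,\beta)$-prefix-strict if there are shares with $\xi(S,S)\le\mathsf{OPT}(S)$ for all $S$ such that, on every fixed input sequence,*
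$$\mathbf E\,c(F_1)\le\alpha\,\mathsf{OPT}(S_1),\qquad \mathbf E\,c(F_i)\le\beta\,\xi(S_1\cup\dots\cup S_i,S_i)\quad(i\ge2).$$

## 4. The transfer theorems

Figure 4.1 gives the algorithm. We use the word *vertex* for sample trees and *node* for the underlying process. Different vertices may carry the same node as a label.

> **Procedure Sample-Tree**$(v)$, for a node $v$ of stage $i$.
> 1. Create a root labeled $v$. If $i=k$, return it.
> 2. Draw $n$ from the Poisson distribution with mean $M_{i+1}$, and draw $n$ independent successors of $v$. Keep each draw $u$ independently with probability $\sigma(u)/M_{i+1}$.
> 3. For each kept draw $u$, attach an independent Sample-Tree$(u)$ to the root.
>
> **Algorithm Poisson-Boost-and-Sample.** Set $B_1=\emptyset$. In stage $i$:
> 1. Generate a fresh Sample-Tree$(v_i)$. Let $D_i$ be the union of the client sets at its stage-$k$ vertices. In particular, $D_k=S(v_k)$.
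> 2. Let $S_i=D_i\setminus(D_1\cup\dots\cup D_{i-1})$.
> 3. Buy $F_i=\mathcal A_{B_i}(S_i)$ and set $B_{i+1}=B_i\cup F_i$. In case (I) of Theorem 4.1, the last purchase is instead $F_k=\mathsf{Aug}_{B_{k-1}}(S_{k-1},S_k)$.

**Fig. 4.1.** *Boosted sampling with Poisson branching.*

### 4.1. Analysis of Poisson-Boost-and-Sample

**Theorem 4.1** ($k$-stage transfer). *Let $\Pi$ be subadditive, and let $\mathcal A$ be a cost-sharing algorithm with competitive shares $\xi$. All properties are understood on reachable sets, as in Definition 3.2. In the model of section 2, Poisson-Boost-and-Sample is always feasible and makes at most $k^2M$ oracle calls in expectation.*

(I) *If $\mathcal A$ is a $\beta$-strict $\alpha$-approximation, the expected cost is at most $R_{\rm I}Z^*$, where*
$$R_{\rm I}=\alpha\sum_{i=0}^{k-2}\beta^i+\beta^{k-1}.$$

(II) *If $\mathcal A$ is a $\beta$-superstrict $\alpha$-approximation w.r.t. $\xi$, the expected cost is at most $R_{\rm II}Z^*$, where*
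$$R_{\rm II}=\alpha\sum_{i=0}^{k-1}\beta^i.$$

For $k=2$, case (I) gives $\alpha+\beta$. The multistage proof in [7] adds the real scenario to $\sigma$ samples, and it needs cross-monotonicity to return from $\sigma+1$ samples to $\sigma$. With a Poisson count, that step disappears. We first express the cost of each stage as a sum over one sample tree. We then bound the optimum for that tree, and finally compare its consecutive levels.

Let $\mathcal T$ be distributed as Sample-Tree$(v_1)$, and let $D$ be the set of all its clients. Consider a vertex $x$ of stage $i$, with label $v(x)$ and root path $x_1,\dots,x_i=x$. Let $D_i^x$ be the set of clients occurring in the subtree of $x$. For $j<i$, let $D_j^x$ be the set of clients occurring in the subtrees of the children of $x_j$ other than $x_{j+1}$. Write $\mathcal T_i$ for the set of vertices of stage $i$.

**Lemma 4.2.** *For $1\le i\le k$ and every nonnegative function $f$,*
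$$\mathbf E\big[w(v_i)f(v_i;D_1,\dots,D_i)\big]=\mathbf E\sum_{x\in\mathcal T_i}f(v(x);D_1^x,\dots,D_i^x).\tag{4.1}$$

*Proof.* We use induction on $i$, for all processes at once. For $i=1$, the sets $D_1$ and $D$ have the same law.

Let $i\ge2$. For a sample tree $\mathcal T'$ rooted in stage 2 and a client set $W$, put
$$\Phi(\mathcal T',W)=\sum_{x\in\mathcal T'_i}f(v(x);W,D_2^x,\dots,D_i^x).$$
The root of $\mathcal T$ performs $n$ independent, identically distributed trials. Each consists of a successor, a decision whether to keep it, and a sample tree $\mathcal T^{(t)}$ for it. Let $W_t$ be the set of clients in the kept trials other than $t$. The right side of (4.1) equals
$$\mathbf E\sum_{t=1}^n\mathbf 1[t\text{ is kept}]\,\Phi(\mathcal T^{(t)},W_t).$$
Given $n=m$, the $m$ terms have equal expectations, and each $W_t$ comes from $m-1$ trials independent of trial $t$. Moreover, $m\Pr[n=m]=M_2\Pr[n=m-1]$. Hence the expression is $M_2$ times the expectation for a single trial, with $W_t$ replaced by an independent copy of $D_1$.

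A successor $u$ is kept with probability $\sigma(u)/M_2$, so we obtain $\mathbf E[\sigma(v_2)\Phi(\mathcal T',D_1)]$. Here $\mathcal T'$ is a sample tree of $v_2$, and $(v_2,\mathcal T')$ is independent of $D_1$. Condition on $v_2$ and $D_1$, and apply the induction hypothesis to the process started at $v_2$. This gives the left side of (4.1). ∎

**Lemma 4.3.** $\mathbf E\,\mathsf{OPT}(D)\le Z^*$.

*Proof.* Fix a policy $F(\cdot)$. By subadditivity, $\bigcup_{x\in\mathcal T}F(v(x))$ serves $D$. By Lemma 4.2, its expected cost is at most $\sum_i\mathbf E[w(v_i)c(F(v_i))]$. ∎

Now fix $\mathcal T$. For $x\in\mathcal T_i$, run steps 2 and 3 of the algorithm on $D_1^x,\dots,D_i^x$. Let $B_x$ be the set owned before stage $i$ of this run. The set submitted in stage $i$ is
$$P_x=D_i^x\setminus(D_1^x\cup\dots\cup D_{i-1}^x).$$
It consists of the clients that occur in the subtree of $x$ and nowhere else in $\mathcal T$. Define $h(x)=\mathsf{OPT}_{B_x}(P_x)$ in case (I), and $h(x)=\xi_{B_x}(P_x,P_x)$ in case (II).

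**Lemma 4.4.** *Let $x\in\mathcal T_i$ with $i<k$, and let $y$ range over its children. Then $\sum_y h(y)\le\beta h(x)$. In case (I), moreover,*
$$\sum_y c\big(\mathsf{Aug}_{B_x}(P_x\setminus P_y,P_y)\big)\le\beta h(x).\tag{4.2}$$

*Proof.* The sets $P_y$ are disjoint subsets of $P_x$. The runs for $x$ and $y$ agree before stage $i$. In stage $i$, the run for $y$ submits the clients that occur under another child of $x$ and do not occur outside the subtree of $x$. These form exactly $P_x\setminus P_y$. Therefore
$$B_y=B_x\cup\mathcal A_{B_x}(P_x\setminus P_y).$$
Apply strictness or superstrictness with $S=P_x\setminus P_y$ and $T=P_y$. In case (I),
$$h(y)\le c\big(\mathsf{Aug}_{B_x}(P_x\setminus P_y,P_y)\big)\le\beta\,\xi_{B_x}(P_x,P_y).$$
In case (II), $h(y)\le\beta\,\xi_{B_x}(P_x,P_y)$ directly. In both cases $\sum_y\xi_{B_x}(P_x,P_y)\le\xi_{B_x}(P_x,P_x)\le h(x)$. ∎

*Proof of Theorem 4.1.* The purchases serve $S_1\cup\dots\cup S_k\supseteq S(v_k)$. Stage $i$ makes at most $\sum_{j>i}M_{i+1}\cdots M_j\le kM$ oracle calls in expectation.

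At the root of $\mathcal T$ we have $h\le\mathsf{OPT}(D)$. Lemmas 4.3 and 4.4 thus give
$$\mathbf E\sum_{x\in\mathcal T_i}h(x)\le\beta^{i-1}Z^*.$$
By Lemma 4.2, a stage $i$ that uses $\mathcal A$ has expected cost
$$\mathbf E[w(v_i)c(F_i)]=\mathbf E\sum_{x\in\mathcal T_i}c(\mathcal A_{B_x}(P_x))\le\alpha\beta^{i-1}Z^*.$$
In case (I), Lemma 4.2 and (4.2) bound the expected cost of stage $k$ by $\beta\,\mathbf E\sum_{x\in\mathcal T_{k-1}}h(x)\le\beta^{k-1}Z^*$. Summing over the stages proves both claims. ∎

### 4.2. Prefix-strict algorithms

When all augmentations are charged to the original instance, the losses add.

**Theorem 4.5.** *Suppose a subadditive problem has an $(\alpha,\beta)$-prefix-strict incremental algorithm. Using it in step 3 of Poisson-Boost-and-Sample gives expected cost at most $(\alpha+(k-1)\beta)Z^*$.*

*Proof.* Stage 1 costs at most $\alpha Z^*$ in expectation, by Lemma 4.3. For $i\ge2$, apply Lemma 4.2 to the cost of the $i$th purchase, averaged over the incremental algorithm's coins. For $x\in\mathcal T_i$ we have $D_1^x\cup\dots\cup D_i^x=D$, and the sets $P_x$ are disjoint. Stage $i$ therefore has expected cost at most
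$$\beta\,\mathbf E\sum_{x\in\mathcal T_i}\xi(D,P_x)\le\beta\,\mathbf E\,\mathsf{OPT}(D)\le\beta Z^*.\qquad∎$$

## 5. A strictness theorem for vertex cover

In vertex cover the clients are edges and the elements are vertices. Competitive cross-monotone shares can recover only an $O(n^{-1/3})$ fraction of the cost in the worst case [9], which is why [7] could not treat more than two stages.

We use the primal-dual process of [7, section 5.3]. Given an edge set $W$, raise all edge variables at unit rate. Freeze an edge once one of its endpoints is *tight*, meaning that the variables incident to it sum to its cost. Let $\xi(W,e)$ be the final variable of $e$, and let $p^W(v)$ be the final sum at $v$. The tight vertices cover $W$, and weak duality gives $\xi(W,W)\le\mathsf{OPT}(W)$. For disjoint $S$ and $T$,
$$\|p^{S\cup T}-p^S\|_1\le2\,\xi(S\cup T,T).\tag{5.1}$$

This inequality is contained in the proof of [7, Lemma 5.11], which runs as follows. By [7, Lemma 5.10], two runs on one edge set with costs $c,\hat c$ have payments satisfying $\|(p-\hat p)-(c-\hat c)\|_1\le\|c-\hat c\|_1$. Let $q$ be the payments made by $T$ in the run on $S\cup T$, so that $\|q\|_1=2\xi(S\cup T,T)$. The run on $S$ with costs $c-q$ freezes each edge of $S$ at the same time as the run on $S\cup T$. Its payments are thus $p^{S\cup T}-q$, and taking $\hat c=c-q$ gives (5.1).

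**Theorem 5.1.** *Vertex cover has a $(2,2)$-prefix-strict algorithm. Its $k$-stage version with correlated inflation therefore has a $2k$-approximation with expected running time polynomial in the graph size, $k$, and $M$.*

*Proof.* Draw $\tau$ uniformly from $(0,1]$ once. Put $W_i=S_1\cup\dots\cup S_i$. On receiving $S_i$, buy every vertex $v$ not yet owned with $p^{W_i}(v)\ge\tau c(v)$. All tight vertices are then owned. A vertex of positive cost is bought at step $i$ only if $p^{W_{i-1}}(v)<\tau c(v)\le p^{W_i}(v)$. By (5.1), step $i$ costs at most $2\xi(W_i,S_i)$ in expectation. For $i=1$ this is at most $2\,\mathsf{OPT}(S_1)$. Now apply Theorem 4.5. ∎

Linear programming gives the better ratio $2+\varepsilon$ [2], with a polynomial running time whose degree grows with $k$. Theorem 5.1 shows that boosted sampling itself reaches a problem without useful cross-monotone shares.

## 6. Optimality of the transfer theorem

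**Theorem 6.1.** *Fix $k\ge2$, rational $\alpha,\beta\ge1$, and $\varepsilon>0$. Choose a case of Theorem 4.1, and let $R$ be its ratio. There is a subadditive problem with a polynomial-time feasibility test such that:*

1. *it has a cost-sharing algorithm satisfying the hypotheses of that case on reachable sets;*
2. *on those sets the shares are also cross-monotone, and the algorithm is an $\alpha$-approximation w.r.t. them;*
3. *it is NP-hard to approximate the $k$-stage optimum within $R-\varepsilon$, even with a fixed integer inflation factor and an explicit scenario tree of constant size.*

In particular, the ratios in [7, Theorems 4.1 and 4.3] are optimal as well, when their hypotheses are read as in Definition 3.2.

The problem has two ways to serve a client. In the first, one buys batches of clients, at prices that depend on the batches bought before. This way is efficient for any one known demand, but costs almost $R^2$ over $k$ stages. The second way costs about $R$, but requires a cheap set cover. We define the prices, verify the cost-sharing properties, and then bound the cost of buying in stages.

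Set $\alpha_i=\alpha$ for $i<k$. Set $\alpha_k=1$ in case (I) and $\alpha_k=\alpha$ in case (II). Let
$$a_i=\alpha_i\beta^{i-1},\qquad R=\sum_{i=1}^k a_i,\qquad L=R^2,\qquad z_i=a_i/\sigma^{i-1},$$
where $\sigma\ge2L^2$ is an integer to be chosen. The clients are the leaves of a complete $N$-ary tree with levels $1,\dots,k$, where $N$ is also chosen later. A node $u$ of level $i$ has weight $z_u=z_i$. A leaf counts as lying below itself.

### 6.1. Prices and shares

A *state* $Q$ consists of a set $C$ of served clients and a function $\theta_u:[0,\infty)\to[0,1]$ for each internal node $u$. We require:

- (P1) $\theta_u$ is nondecreasing, $(1/z_u)$-Lipschitz, and positive on $(0,\infty)$;
- (P2) the function $\varphi_u(x)=x/\theta_u(x)$, with $\varphi_u(0)=0$, is nondecreasing.

Costs pass up the tree, and $u$ multiplies an incoming cost $x$ by $1/\theta_u(x)$. Formally, for a leaf $\ell$ let $g_\ell(S)=z_k$ if $\ell\in S\setminus C$, and $g_\ell(S)=0$ otherwise. For internal $u$ let
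$$m_u(S)=\sum_{u'\text{ child of }u}g_{u'}(S),\qquad g_u(S)=\varphi_u(m_u(S)).$$
The *price* $G_Q(S)$ is the value $g_u(S)$ at the root. Clients in $C$ have share zero, and a client $\ell\in S\setminus C$ has share
$$\xi_Q(S,\ell)=\frac{z_k}{\prod_u\theta_u(m_u(S))},\tag{6.1}$$
where the product runs over its internal ancestors.

Unfolding the recursion gives $\xi_Q(S,S)=G_Q(S)$. By (P2), $G_Q$ and all $m_u$ are monotone in $S$. By (P1), the shares are therefore cross-monotone. It follows that
$$G_Q(S\cup T)=\xi_Q(S\cup T,S)+\xi_Q(S\cup T,T\setminus S)\le G_Q(S)+G_Q(T).\tag{6.2}$$

The initial state $Q_\emptyset$ has $C=\emptyset$ and $\theta_u(x)=x/(x+z_u)$. Thus $G_{Q_\emptyset}(S)$ is the total weight of the nodes that have a client of $S$ below them.

Buying $S$ in state $Q$ leads to a state $Q'=Q+S$, whose data we mark with primes. Put $C'=C\cup S$ and $s_u=m_u(S)$, and let
$$\gamma_u=1+\frac{s_u}{z_u\theta_u(0)}.$$
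Here $\gamma_u=1$ if $s_u=0$, and $\gamma_u=\infty$ if $s_u>0=\theta_u(0)$. Distribute a markup of at most $\beta$ along each path, from the top down:
$$b_{\rm root}=\beta,\qquad\kappa_u=\min\{b_u,\gamma_u\},\qquad b_{u'}=b_u/\kappa_u\ \text{ for each child }u'\text{ of }u.$$
All these numbers are at least 1. Finally, set
$$\theta'_u(x)=\max\{\theta_u(x),\ \theta_u(s_u+x)/b_u\}.\tag{6.3}$$

This preserves (P1). It preserves (P2) because $x/\theta_u(s_u+x)=\frac{x}{s_u+x}\varphi_u(s_u+x)$ is nondecreasing. If $s_u=0$, then $\theta'_u=\theta_u$. For all $x\ge0$ we have
$$\theta_u(s_u+x)/\kappa_u\ \le\ \theta'_u(x)\ \le\ \theta_u(s_u+x).\tag{6.4}$$
The upper bound is immediate, and so is the lower bound when $\kappa_u=b_u$. When $\kappa_u=\gamma_u$, use $\theta_u(s_u+x)\le\theta_u(x)+s_u/z_u\le\gamma_u\theta_u(x)$.

**Lemma 6.2.** *Let $Q'=Q+S$. For every client set $T$:*

(a) $G_{Q'}(T)\le G_Q(T)$;

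(b) $G_Q(S\cup T)\le G_Q(S)+G_{Q'}(T)$;

(c) *if $S\cap T=\emptyset$, then* $G_{Q'}(T)\le\beta\,\xi_Q(S\cup T,T)$.

*Proof.* Each part is an induction from the leaves. Part (a) follows from $C'\supseteq C$, $\theta'_u\ge\theta_u$, and (P2).

For (b), we show $g_u(S\cup T)\le g_u(S)+g'_u(T)$. Equality holds at the leaves. At an internal node put $x=m'_u(T)$. By induction $m_u(S\cup T)\le s_u+x$, and we may assume $s_u+x>0$. Then (6.4) gives
$$g_u(S\cup T)\le\frac{s_u}{\theta_u(s_u+x)}+\frac{x}{\theta_u(s_u+x)}\le\varphi_u(s_u)+\varphi'_u(x).$$

For (c), unfold $g_u(S\cup T)$ as a sum over the clients below $u$, as in (6.1) but with only the ancestors up to $u$. Let $g_u^T$ be the part contributed by $T$. By monotonicity, the part contributed by $S$ is at most $g_u(S)$. For internal $u$, let $y$ be the sum of $g_{u'}^T$ over its children $u'$. Then
$$m_u(S\cup T)\le s_u+y,\qquad\text{and}\qquad g_u^T=y/\theta_u(m_u(S\cup T))\ \text{ if }y>0.$$

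We claim that $g'_u(T)\le b_ug_u^T$. At a leaf this holds because $b_u\ge1$. At an internal node put $b=b_u/\kappa_u\ge1$, so that $m'_u(T)\le by$ by induction. The case $y=0$ is trivial. Otherwise,
$$g'_u(T)\le\frac{by}{\theta'_u(by)}\le\frac{by}{\theta'_u(y)}\le\frac{b\kappa_uy}{\theta_u(s_u+y)}\le b_ug_u^T.$$
At the root, the claim is (c). ∎

### 6.2. The problem and its cost-sharing algorithm

A *history* is a sequence $H=(S_1,\dots,S_d)$ of disjoint nonempty client sets. Its state is $Q_H=Q_\emptyset+S_1+\dots+S_d$, evaluated from left to right, and its clients are $C_H=\bigcup_tS_t$. For $d\ge1$, let $H^-$ be $H$ without its last set, and let $\mathrm{pr}(H)=G_{Q_{H^-}}(S_d)$. Since all $\theta_u\le1$, we have $\mathrm{pr}(H)\ge|S_d|z_k$.

An instance is specified by a weighted set cover instance. Its elements are:

- for each nonempty history $H$, an *ordinary element* $e_H$ of cost $\alpha\,\mathrm{pr}(H)$ and a *closing element* $\bar e_H$ of cost $\alpha_k\,\mathrm{pr}(H)$;
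- for each tree node $u$, a *node element* of cost $z_u$;
- the sets of the set cover instance, at their given costs.

A set $F$ *supports* a nonempty history $H$ if it contains $e_H$ or $\bar e_H$, and contains $e_K$ for every nonempty proper prefix $K$ of $H$. It serves a client $\ell$ if either

1. it supports a history $H$ with $\ell\in C_H$, or
2. it contains a set cover and all node elements on the path from the root to $\ell$.

It serves $S$ if it serves every client of $S$. This problem is subadditive. Everything except the set cover instance has constant size and rational costs, so feasibility can be tested in polynomial time.

Let $B_H$ consist of the ordinary elements of all nonempty prefixes of $H$, including $H$ itself.

- *The algorithm $\mathcal A$.* Given $B_H$ and $S$, buy the ordinary element of $H'=(H,S\setminus C_H)$. If $S\subseteq C_H$, buy nothing and put $H'=H$. In either case $Q_{H'}=Q_H+S$. The reachable sets are exactly the sets $B_H$.
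- *The shares.* Put $\xi_{B_H}=\xi_{Q_H}$.
- *The augmentation.* To add $T$ afterwards, buy the closing element of $(H',T\setminus C_{H'})$, or nothing if $T\subseteq C_{H'}$.

**Lemma 6.3.** *This algorithm has properties 1 and 2 of Theorem 6.1.*

*Proof.* We have $c(\mathcal A_B(S))=\alpha\,\xi_B(S,S)$, and the shares are cross-monotone. Lemma 6.2(c) gives $\beta$-superstrictness, and also $\beta$-strictness when $\alpha_k=1$. It remains to prove competitiveness, which also makes $\mathcal A$ an $\alpha$-approximation.

Suppose $B_H\cup F$ serves $T$. The histories supported by $B_H\cup F$, together with the empty one, form a tree under the prefix order. For a nonempty $K$ in this tree, let $\mathcal E(K)$ consist of $K$ and its descendants. Let $W(K)$ be the union of their last sets. Induction from the leaves of this tree, using Lemma 6.2(b) and (6.2), gives
$$G_{Q_{K^-}}(W(K))\le\mathrm{pr}(K)+\sum_{K'\text{ child of }K}G_{Q_K}(W(K'))\le\sum_{J\in\mathcal E(K)}\mathrm{pr}(J).\tag{6.5}$$

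Consider the minimal supported histories $K$ that are not prefixes of $H$. For each of them $K^-$ is a prefix of $H$, so by Lemma 6.2(a) the right side of (6.5) also bounds $G_{Q_H}(W(K))$. Their families $\mathcal E(K)$ are disjoint. Each member $J$ of such a family has one of its own two elements in $F$, at cost at least $\mathrm{pr}(J)$.

Let $T_0$ be the set of clients served by the second rule. The node elements in $F$ cost at least $G_{Q_\emptyset}(T_0)\ge G_{Q_H}(T_0)$. The set $T$ is covered by $C_H$, $T_0$, and the sets $W(K)$, and $G_{Q_H}(C_H)=0$. Monotonicity and (6.2) now give $\xi_{B_H}(T,T)=G_{Q_H}(T)\le c(F)$. ∎

### 6.3. The cost of buying in stages

The next lemma treats a history that is built without advance knowledge of the path to the final client.

**Lemma 6.4.** *Let $v_1,\dots,v_k$ be a root-to-leaf path, and let $(S_1,\dots,S_d)$ be a history with $v_k\in S_d$. Let $1\le\tau_1\le\dots\le\tau_d=k$ be integers such that $S_t$ has no client below $v_{i+1}$ whenever $\tau_t=i<k$. Put*
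$$G_t=\mathrm{pr}(S_1,\dots,S_t),\qquad Y_i=\sigma^{i-1}\sum_{t:\tau_t=i}G_t,\qquad\lambda=1+2L^2/\sigma.$$
*Then $\sum_i\alpha_iY_i\ge R^2/\lambda^{k^2}$.*

*Proof.* We may assume $\sum_iY_i\le L$, since otherwise the claim is immediate. Call $t$ a round of *phase* $\tau_t$. For $j<k$, let $\theta_j^t$ be the function at $v_j$ just before round $t$. Let $x_j^t=m_{v_j}(S_t)$ be the *input* to $v_j$ in that round, and note that $x_j^t\le G_t$. Let $r_j$ be the value of $\theta_{v_j}(0)$ after all rounds of phases at most $j$.

*Later phases barely change $v_j$.* Put $\eta=L/\sigma\le1/(2L)$. The total input to $v_j$ after phase $j$ is at most $\sum_{i>j}Y_i/\sigma^{i-1}\le L/\sigma^j\le\eta z_j$. Updates never decrease $\theta_{v_j}$. Iterating the upper bound in (6.4) and using (P1), we get
$$r_j\le\theta_j^t(0)\le\theta_j^t(x_j^t)\le r_j+\eta\qquad(\tau_t>j).\tag{6.6}$$
The share of $v_k$ in the last round gives
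$$L\ge Y_k\ge\frac{a_k}{\prod_{j<k}\theta_j^d(x_j^d)}.\tag{6.7}$$
Every factor in this product is at most 1, and $a_k\ge1$. Hence $r_j+\eta\ge1/L$, and so $r_j\ge1/(2L)$. It follows that $r_j+\eta\le\lambda r_j$, and that $\gamma_{v_j}\le1+\eta/r_j\le\lambda$ in every round after phase $j$.

*In phase $i<k$, nearly the whole markup reaches $v_i$.* By the last bound, $b_{v_i}\ge\beta/\lambda^{k-1}$ throughout phase $i$. Let $\bar s_i$ be the total input to $v_i$ in this phase, and let $\omega_i=\bar s_i/(\bar s_i+z_i)$. Earlier phases give $v_i$ no input, so it begins the phase with its initial function. Iterating (6.4) yields
$$\theta_i^t(x_i^t)\le\omega_i\qquad(\tau_t=i).\tag{6.8}$$
The initial function vanishes at 0. Hence (6.3) at $x=0$ and (6.8) give $r_i\le\lambda^{k-1}\omega_i/\beta$. In particular $0<\omega_i<1$. Combining this with (6.6), we obtain
$$\theta_j^t(x_j^t)\le\lambda^k\omega_j/\beta\qquad(\tau_t>j).\tag{6.9}$$

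*Summing the phases.* Let $q_i=\prod_{j<i}\omega_j$ for $i\le k$, and let $q_{k+1}=0$. Consider a round of phase $i<k$ with $x_i^t>0$. Following its input from $v_i$ to the root and using (6.8) and (6.9) gives
$$G_t\ge\frac{x_i^t}{\prod_{j\le i}\theta_j^t(x_j^t)}\ge\frac{x_i^t}{\omega_i}\cdot\frac{\beta^{i-1}}{\lambda^{k^2}q_i}.$$
Sum this over the phase. Since $\bar s_i/\omega_i=z_i/(1-\omega_i)$, we find
$$\alpha_iY_i\ge\frac{a_i^2}{\lambda^{k^2}(q_i-q_{i+1})}.$$
By (6.7) and (6.9), this holds for $i=k$ too. The differences $q_i-q_{i+1}$ are positive and sum to 1. The Cauchy–Schwarz inequality gives $\sum_i a_i^2/(q_i-q_{i+1})\ge R^2$, which proves the lemma. ∎

*Proof of Theorem 6.1.* By Lemma 6.3, only the hardness remains. We use the following known fact [1, 3]. For every constant $\Gamma$, given a set system and a positive integer $n_0$, it is NP-hard to distinguish between the existence of a cover with at most $n_0$ sets (a yes-instance) and every cover having more than $\Gamma n_0$ sets (a no-instance).

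Fix a small rational $\delta>0$. Take $\Gamma=L/\delta$, and give each set the cost $\delta/n_0$. The stochastic process starts at the root of the $N$-ary tree and moves to a uniformly random child in each stage. Every inflation factor is $\sigma$, and the final demand is $\{v_k\}$.

*Yes-instances.* Buy a cheapest cover in stage 1, and the node element of $v_i$ in stage $i$. This shows $Z^*\le R+\delta$.

*No-instances.* Every cover costs more than $L$. Fix a policy. Call a history *cheap* if the values $\mathrm{pr}$ of its nonempty prefixes sum to at most $L$. A cheap history has at most $L/z_k$ clients. Call a client *named by stage $i$* if it belongs to a cheap history $K$ such that $e_K$ or $\bar e_K$ is bought in stages $1,\dots,i$.

Each history element costs at least $z_k$. So if the policy spends at most $L$ in those stages, it names at most $(L/z_k)^2$ clients. For $i<k$, let $E_i$ be the event that the policy spends at most $L$ by stage $i$ and some client named by stage $i$ lies below $v_{i+1}$. The named clients are determined by $v_1,\dots,v_i$, so
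$$\Pr[E_i]\le\frac{(L/z_k)^2}{N}.$$

Consider a path on which no $E_i$ occurs. We claim that the policy pays at least $R^2/\lambda^{k^2}$ on it. We may assume that it pays at most $L$. It then owns no cover, so it supports a history containing $v_k$. Truncate this history to $(S_1,\dots,S_d)$ with $v_k\in S_d$. Let $f_1,\dots,f_d$ be supporting elements, all ordinary except possibly $f_d$. Every prefix of this history is cheap.

The policy need not buy these elements in order. Let $\tau_t$ be the earliest stage in which any of $f_t,\dots,f_d$ is bought. This sequence is nondecreasing. If $\tau_t=i<k$, all of $S_t$ is named by stage $i$, so $S_t$ has no client below $v_{i+1}$. In particular $\tau_d=k$, and $f_t$ is ordinary whenever $\tau_t<k$. Since $\alpha\ge\alpha_k$, the policy pays at least
$$\sum_t\sigma^{\tau_t-1}c(f_t)\ge\sum_i\alpha_iY_i.$$
Lemma 6.4 proves the claim. Therefore
$$Z^*\ge\Big(1-\frac{k(L/z_k)^2}{N}\Big)\frac{R^2}{\lambda^{k^2}}.$$

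Choose first $\sigma$ and then $N$ so that this is at least $(1-\delta)R^2$. Both depend only on $k,\alpha,\beta,\delta$, so the reduction takes polynomial time. The gap $(1-\delta)R^2/(R+\delta)$ exceeds $R-\varepsilon$ when $\delta$ is small. ∎

The theorem also excludes randomized algorithms with ratio $R-\varepsilon$ and expected polynomial running time, unless NP = RP. Running such an algorithm along every branch of the constant-size scenario tree produces a policy whose cost can be evaluated exactly. Use the reduction with $\varepsilon/2$. By Markov's inequality, on a yes-instance this cost falls below the bound for no-instances with constant probability. On a no-instance it never does.

## 7. Conclusion

Strict cost shares on the algorithm's own residual instances suffice for any number of stages, with inflation correlated with the demand. The ratio in Theorem 4.1 is the best that these hypotheses can guarantee in polynomial time, unless NP = RP.

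Better ratios must use more structure, as Theorem 4.5 does. Many natural algorithms remain strict after an arbitrary set of elements is made free, or even under every cost vector. Section 6 does not address these stronger assumptions, and we do not know whether they give a general ratio polynomial in $k$, $\alpha$, and $\beta$.
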